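# Inductive bounds on the bias terms for the Markov reward approach: obstructions and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the bias terms in the Markov reward approach are normally verified by induction on the time horizon, and the linear programming versions of the approach automate this induction. We ask when such an induction exists if both the recursion and the bounding functions may be chosen freely.

For irreducible aperiodic random walks in the orthant with negative drift and component-wise linear rewards, an induction exists once sufficiently distant pairs of states are compared. For every fixed distance, there is such a walk in the quarter plane for which none exists. We then consider two coupled processors with equal arrival rates and unit service rates, which change to $1+a$ and $1+b$ when the other queue is empty. For linear rewards with distinct positive coefficients, a nearest-neighbor induction exists at every load below one if and only if $ab\ge0$ or $(a+b)^2\ge 8ab(1+ab)$.

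**Keywords:** Markov reward approach, bias terms, linear programming, path coupling, coupled processors

## 1 Introduction

The Markov reward approach [14] bounds the stationary mean of a reward $F$ by comparing a Markov chain with a tractable perturbation of it. If $P$ is the transition matrix, the expected cumulative rewards satisfy $F^0=0$ and $F^{t+1}=F+PF^t$. The approach needs bounds, uniform in $t$, on the *bias terms*
$$D^t_u(n)=F^t(n+u)-F^t(n).$$
The usual proof writes $D^{t+1}$ in terms of $D^t$ and checks that a proposed bound survives one step.

Goseling, Boucherie and van Ommeren [9] turned this step into a linear program, and Bai and Goseling [1] extended it to the orthant. In [2], Bai and Goseling proved that negative drift guarantees quadratic and geometric bounds on the bias terms. They also found that the linear program can be infeasible, even with quadratic functions, and proposed polynomials of higher degree as a way to improve the method. Optimizing over the recursion is suggested in [9].

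The existence proofs in [2] rest on ergodic theorems and not on an induction. We therefore ask: *if the bias terms are bounded, can any bound on them be proved by induction?* We allow every recursion and bounding functions of arbitrary growth. The *range* of an induction is the largest distance between two states that it compares. The programs in [1, 2, 9] have range one. Our *contributions* are the following.

1. For every $r$, we construct a quarter-plane walk with negative drift and a linear reward that admit no induction of range $r$ (Theorem 4.1). For this walk, no recursion and no class of functions makes the linear program feasible.
2. For every irreducible aperiodic walk with negative drift, in any dimension, and every component-wise linear reward, an induction of some finite range exists. Its bounding functions are geometric (Theorem 4.2).
3. Consider two coupled processors with arrival rates $\rho$, service rates $1$ and boundary service rates $1+a,1+b>0$. Let the reward be linear with distinct positive coefficients. An induction of range one exists for every $\rho<1$ if and only if
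$$ab\ge0\quad\text{or}\quad (a+b)^2\ge 8ab(1+ab).\tag{1}$$
Under (1), component-wise linear functions on a sufficiently fine partition suffice (Theorem 5.4). Otherwise no functions work at sufficiently heavy load (Theorem 6.4).

An induction is a dual form of path coupling [5], and our obstruction concerns Ollivier curvature [13] in weighted path metrics. Known negative results on coupling give lower bounds on coupling times [11] or exclude contraction in a prescribed metric [8]. Here all edge weights must be excluded at once. For reflected Brownian motion, $|ab|<1$ is the classical condition for a Lipschitz Skorokhod map [6, 10]. Bass and Burdzy [3] showed that pathwise uniqueness can fail when $ab<-1$. The region (1) extends well into $ab<-1$, and we have not found it in the literature.

Section 2 describes the model and Section 3 develops the obstruction. Section 4 treats negative drift. Sections 5 and 6 prove the two halves of the threshold.

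## 2 Model description

We use the setting of [2]. Let $R$ be a random walk on $S=\mathbb N^M$, where $\mathbb N=\{0,1,\dots\}$, with steps in $\{-1,0,1\}^M$. Its step distribution is constant on each component of a finite partition $C$ of $S$. A function is *$C$-linear* if it is affine on each component. The walk has *negative drift* if the mean $i$th coordinate of a step from $n$ is bounded above by a negative constant, over all $n$ and $i$ with $n_i>0$.

For $M=2$, let $C^{(L)}$ be the partition determined by $(\min(n_1,L),\min(n_2,L))$. Thus $C^{(1)}$ consists of the origin, the two axes and the interior. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

**Definition 2.1 (Coupled processors).** Let $a,b>-1$ and $0<\rho\le1$. The generator $Q$ on $\mathbb N^2$ has the following jumps:

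- $e_1$ and $e_2$, each at rate $\rho$;
- $-e_1$ at rate $1+a\mathbf 1(n_2=0)$, if $n_1>0$;
- $-e_2$ at rate $1+b\mathbf 1(n_1=0)$, if $n_2>0$.

We take $P=I+Q/\Lambda$ for an arbitrary fixed $\Lambda\ge4+|a|+|b|$, and put $\beta=|ab|$.

This is the model of [7] with equal arrival rates and equal interior service rates. It is stable for $\rho<1$. The value $\rho=1$ is used only as a tool.

## 3 Preliminaries

### 3.1 Inductive bounds

Fix a range $r\ge1$. An *edge* is a pair of states $x,y$ with $0<\|x-y\|\le r$.

**Definition 3.1.** An *inductive bound of range $r$* is a family of numbers $B(x,y)\in[0,\infty)$, indexed by ordered edges, such that $f\mapsto F+Pf$ maps the set
$$\mathcal K=\{f:S\to\mathbb R\mid f(y)-f(x)\le B(x,y)\text{ for all ordered edges}\}$$
into itself.

Since $0\in\mathcal K$, such a bound gives $-B(n+u,n)\le D^t_u(n)\le B(n,n+u)$ for all $t$.

In [1, 2] one first chooses, for each ordered edge of range one, a finitely supported flow $\phi_{xy}\ge0$ such that
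$$Pf(y)-Pf(x)=\sum_{(x',y')}\phi_{xy}(x',y')\,[f(y')-f(x')]\qquad\text{for all }f.\tag{2}$$
This is the conservation law [1, (31)]. The linear program then imposes
$$F(y)-F(x)+\sum_{(x',y')}\phi_{xy}(x',y')B(x',y')\le B(x,y),\tag{3}$$
and similar constraints for the lower bounds. Every non-negative solution of (2) and (3) is an inductive bound. So if there is no inductive bound of range one, then Problem 2 of [2] is infeasible for all flows, even before the functions are restricted to a finite-dimensional class.

### 3.2 Expanding weights

A *weight* is a symmetric non-negative function $w$ on the edges. An example is $|\nabla g|(x,y)=|g(y)-g(x)|$. A function $f$ is *$w$-Lipschitz* if $|\nabla f|\le w$. Define
$$Tw(x,y)=\sup\{Pf(y)-Pf(x)\mid f\text{ is $w$-Lipschitz}\}.$$
The operator $T$ is monotone and positively homogeneous. Directly from the definition,
$$T(w+w')\ge Tw+Tw',\qquad T|\nabla g|\ge|\nabla Pg|.\tag{4}$$
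A weight is *expanding* if it is bounded, is not identically zero, and satisfies $Tw\ge(1+\delta)w$ for some $\delta>0$.

**Lemma 3.2.** *Suppose that $|\nabla F|$ is bounded away from zero on the edges of range $r$, and that an expanding weight exists. Then there is no inductive bound of range $r$.*

*Proof.* Let $B$ be an inductive bound. Say that $g$ has *slack* $w$ if $g(y)-g(x)+w(x,y)\le B(x,y)$ on all ordered edges. Since $0,F\in\mathcal K$, the function $F/2$ has slack $|\nabla F|/2$. Hence it has slack $\kappa w$, where $w$ is the expanding weight.

If $g$ has slack $w'$, then $g+f\in\mathcal K$ for every $w'$-Lipschitz $f$. Thus $F+Pg+Pf\in\mathcal K$, which shows that $F+Pg$ has slack $Tw'$. Iterating gives
$$B(x,y)+B(y,x)\ge2\kappa(1+\delta)^k w(x,y)$$
for every $k$, a contradiction. ∎

### 3.3 Weights that are locally close to a norm

Let $M=2$. We identify a norm $N$ with the weight $N(y-x)$. A *step* is a non-zero vector in $\{-r,\dots,r\}^2$. We use three terms.

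- $N$ is *strict* if for every step $v$ there is a linear function $\ell$ with $\ell(v)=N(v)$ and $|\ell(u)|<N(u)$ for all steps $u$ not parallel to $v$.
- $w$ is *additive* if $w(x,z)=w(x,y)+w(y,z)$ whenever the state $y$ lies inside the edge from $x$ to $z$. This is vacuous for $r=1$.
- $w$ is *$\eta$-close to $N$ at $x$* if $|w/N-1|\le\eta$ on all edges within distance $1/\eta$ of $x$.

**Lemma 3.3.** *Fix a compact family of strict norms, and let $\eta$ be sufficiently small. Let $w$ be additive and $\eta$-close at $x$ to a positive multiple $N$ of one of these norms. Then, for every edge $x,y$:*

1. *$Tw(x,y)\ge(1-\eta)\,TN(x,y)$;*
2. *if $x$ and $y$ lie in one component, with step probabilities $p_u$, then $Tw(x,y)\ge\sum_up_u\,w(x+u,y+u)$.*

*Proof.* By homogeneity, assume that $N$ belongs to the family, so that $\kappa\|\cdot\|\le N\le K\|\cdot\|$. Let $\Omega=\{z\in S\mid\|z-x\|\le m\}$, where $m$ is large and is fixed before $\eta$.

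It suffices to give test functions on $\Omega$. Indeed, let $f$ be $w$-Lipschitz on $\Omega$, with $f(x)=0$. Truncate it to the interval $[-\chi,\chi]$, where $\chi(z)=\frac\kappa2(m-r-\|z-x\|)_+$, and extend it by zero. The result is $w$-Lipschitz on $S$. For large $m$ it agrees with $f$ within distance $r+1$ of $x$.

If $f$ is $N$-Lipschitz, then $(1-\eta)f$ is $w$-Lipschitz on $\Omega$. This proves the first claim.

For the second, let $v$ be the primitive lattice vector in the direction $y-x$, and take $\ell$ from the definition of strictness. On each lattice line with direction $v$, put $f(z)=\ell(z-x)$ at the first point in $\Omega$, and continue by $f(z+v)=f(z)+w(z,z+v)$. Then $f(z)=\ell(z-x)+O(\eta)$ on $\Omega$. By strictness, $f$ satisfies the Lipschitz condition on edges not parallel to $v$. By additivity, it does so with equality on the other edges. Hence $Pf(y)-Pf(x)=\sum_up_uw(x+u,y+u)$. ∎

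## 4 Random walks with negative drift

### 4.1 No fixed range suffices

**Theorem 4.1.** *For every $r\ge1$ there is an irreducible aperiodic walk on $\mathbb N^2$ with negative drift, homogeneous with respect to $C^{(1)}$, that has no inductive bound of range $r$ for $F(n)=n_1+\sqrt2\,n_2$.*

*Proof.* For small $\delta>0$, take $P=I+Q/5$, where $Q$ has the following rates.

| component | $e_1$ | $-e_1$ | $e_2$ | $-e_2$ |
|---|---|---|---|---|
| interior | $1$ | $1+\delta$ | $1$ | $1+\delta$ |
| vertical axis | $\delta^2$ | $0$ | $\delta$ | $\delta+\delta^3$ |
| origin | $0$ | $0$ | $\delta^3$ | $0$ |
| horizontal axis | $0$ | $\delta^4$ | $0$ | $0$ |

This walk is irreducible and aperiodic and has negative drift.

Let $N$ be the Euclidean norm, which is strict. Consider an edge between different components, with $y$ in the component that is listed first. Put $v=y-x$ and $f(z)=|z-x|$. Then $Qf(x)$ is the total jump rate at $x$. There are four cases.

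- If $y$ is interior, then $Qf(y)=\sum_{i,\pm}(|v\pm e_i|-|v|)+O(\delta)$ and $Qf(x)=O(\delta)$.
- If $y$ is on the vertical axis and $x$ is on the horizontal axis, then $Qf(y)=\delta\sum_\pm(|v\pm e_2|-|v|)+O(\delta^2)$ and $Qf(x)=\delta^4$.
- If $y$ is on the vertical axis and $x=0$, then $Qf(y)=\delta^2(|v+e_1|-|v|)-\delta^3$ and $Qf(x)=\delta^3$.
- If $y=0$, then $Qf(y)=\delta^3(|v+e_2|-|v|)$ and $Qf(x)=\delta^4$.

In each case the leading coefficient of $Qf(y)$ is positive, and there are finitely many $v$. Fix $\delta$ so small that $Qf(y)>Qf(x)$ in all cases. Then $TN\ge(1+\kappa)N$ on all edges between different components.

Now let $H(z)=\delta z_1+z_2$ and
$$w(x,y)=|y-x|\int_0^1e^{-\varepsilon H(x+t(y-x))}\,dt .$$
This weight is bounded and additive. For small $\varepsilon>0$, Lemma 3.3 applies at every state, and its first part gives $Tw\ge(1+\kappa)w$ between different components.

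Within a component, the second part gives $Tw\ge w\sum_up_ue^{-\varepsilon H(u)}$. On each of the three infinite components, $H(u)$ has non-positive mean and is not constant. The sum therefore exceeds one by Jensen's inequality. Hence $w$ is expanding, and Lemma 3.2 applies. ∎

By [2, Section 4.3], the bias terms of this walk do have quadratic bounds.

### 4.2 Some range always suffices

The next proof builds a metric from a coupling time, an idea also used in [4]. The additional point is that the metric is determined by edges of bounded length.

**Theorem 4.2.** *Let $R$ be an irreducible aperiodic walk on $\mathbb N^M$ with negative drift, and let $F$ be $C$-linear. For some $r$ and $\theta>0$ there is an inductive bound of range $r$ with $B(x,y)\le K\sum_i(e^{\theta x_i}+e^{\theta y_i})$.*

*Proof.* Let $V(n)=\sum_ie^{\theta n_i}$. For small $\theta$, negative drift gives $PV\le(1-\kappa)V+K$, as in [2, Section 4.2]. Let $X,Y$ be independent copies of $R$, with meeting time $\tau$. The pair is irreducible and satisfies the same drift inequality with $W(x,y)=V(x)+V(y)$, whose sublevel sets are finite. By geometric regularity [12, Theorem 15.2.6], there is $\eta>0$ such that
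$$\mathbb E_{x,y}\sum_{t<\tau}e^{2\eta t}W(X_t,Y_t)\le KW(x,y).$$
Put $g(x,y)=e^{\eta\|x-y\|}W(x,y)$ and $d(x,y)=\mathbb E_{x,y}\sum_{t<\tau}g(X_t,Y_t)$. The distance between the copies grows by at most two per step. Hence $g\le d\le Kg$ off the diagonal.

Let $z$ be the midpoint of $x$ and $y$, rounded to the lattice. Then $V(z)\le W(x,y)$, so
$$d(x,z)+d(z,y)\le3Ke^{\eta(\|x-y\|+1)/2}W(x,y)\le d(x,y)$$
whenever $\|x-y\|$ exceeds some fixed $r$. By induction on the distance, an inequality $|f(y)-f(x)|\le K_1d(x,y)$ on the edges of range $r$ extends to all pairs.

Choose $K_1$ with $|F|\le K_1V$. For such an $f$ and for $x\ne y$,
$$|(F+Pf)(y)-(F+Pf)(x)|\le K_1g(x,y)+K_1\mathbb E_{x,y}d(X_1,Y_1)=K_1d(x,y).$$
Thus $B=K_1d$ is an inductive bound. ∎

## 5 Coupled processors: existence of inductive bounds

In this section $r=1$, $\rho<1$ and $F$ is linear.

### 5.1 A recursion for the bias terms

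Let $Q_a$ be the generator on $\mathbb Z\times\mathbb N$ that applies the rates of Definition 2.1 for $n_1>0$ at every value of $n_1$. Let $Q_b'$ be the corresponding generator on $\mathbb N\times\mathbb Z$. Write $\nabla_if(n)=f(n+e_i)-f(n)$. Extend $U=\nabla_1f$ and $V=\nabla_2f$ by
$$U(-1,j)=b\,V(0,j-1),\qquad V(j,-1)=a\,U(j-1,0)\qquad(j\ge1),\tag{5}$$
and by $U(-1,0)=V(0,-1)=0$. Then, on $S$,
$$\nabla_1Pf=U+\Lambda^{-1}Q_aU,\qquad\nabla_2Pf=V+\Lambda^{-1}Q_b'V.\tag{6}$$
To see this, put $f(-1,j)=f(0,j)-U(-1,j)$. Then $Qf=Q_af$ on $S$, and $Q_a$ commutes with $\nabla_1$. The second identity is symmetric.

Equation (6) has the form (2), where a negative $a$ or $b$ corresponds to flow along the reversed edge. For an arbitrary pair $W=(U,V)$ of functions on $S$, define $\mathcal LW=(Q_aU,Q_b'V)$, using (5) with $|a|,|b|$ in place of $a,b$. If
$$W\ge0\quad\text{and}\quad\mathcal LW\le-1,\tag{7}$$
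then a multiple of $W$ solves (3) on the horizontal and vertical edges, in both orientations. For a diagonal edge, add the flows and the bounds of two edges that join its endpoints.

Under $Q_a$, the second coordinate is an M/M/1 queue and the first has asymptotic velocity $-(1+a)(1-\rho)<0$. So this walk is transient, and from $S$ it reaches the column $n_1=-1$ at a finite time $\tau$. Let $J$ be its height at that time, and define
$$\Pi_a(k,l)=\mathbb P_{(k-1,0)}(J=l),\qquad k,l\ge1.$$
Define $\Pi_b$ by replacing $a$ with $b$.

The measure $\rho^{n_2}$ is invariant for $Q_a$. By time reversal, the Green function satisfies $G(x,y)\le\rho^{y_2-x_2}G(x,x)$. Therefore
$$\Pi_a(k,l)\le K\rho^l,\qquad\Pi_b(k,l)\le K\rho^l,\qquad\text{uniformly in }k.\tag{8}$$
Below, the norm of a matrix is its operator norm on bounded sequences.

**Lemma 5.1.** *If $\sum_m\beta^m\|(\Pi_a\Pi_b)^m\|<\infty$, then (7) has a $C^{(L)}$-linear solution for some $L$.*

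*Proof.* Choose $\varphi_a\ge0$ on $\mathbb N$ whose increments start at $a$, increase in small steps, and are eventually equal to $1+|a|+|b|$. Choose $\varphi_b$ in the same way, and put
$$\widetilde U(n)=n_1+1+\varphi_a(n_2),\qquad\widetilde V(n)=n_2+1+\varphi_b(n_1).$$
On the half-plane, $Q_a\widetilde U\le-\frac12(1-\rho)(1+a)$ if the steps are small enough. Moreover, $\varphi_a(j)\ge|b|\widetilde V(0,j-1)$ for large $j$. The symmetric statements hold for $\widetilde V$. Hence a multiple $\widetilde W$ of this pair satisfies $\mathcal L\widetilde W\le-2+K\mathbf 1_\Omega$ for a finite set $\Omega$.

Next we solve $\mathcal LW_0=-K\mathbf 1_\Omega$. Let $G_a(n)$ be $K$ times the expected time spent in $\Omega$ before $\tau$, and define $G_b$ symmetrically. Both are bounded, by transience. It suffices to solve
$$U_0(n)=G_a(n)+|b|\,\mathbb E_n[V_0(0,J-1);J\ge1]$$
and its mirror image. For $u_k=U_0(k-1,0)$ and $v_k=V_0(0,k-1)$, these equations read
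$$u=g_a+|b|\Pi_av,\qquad v=g_b+|a|\Pi_bu,$$
with $g_a,g_b$ bounded and non-negative. The Neumann series gives a bounded non-negative solution, and this determines a bounded $W_0\ge0$.

Finally, put $\chi(n)=\min\{1,(2-\|n\|/L)_+\}$. Then $\mathcal L(\chi W_0)\le-K\mathbf 1_\Omega+O(1/L)$. For large $L$, the pair $\widetilde W+\chi W_0$ solves (7) and is $C^{(2L)}$-linear. ∎

### 5.2 Transforms of the hitting distributions

We use the circle on which the boundary value problem of [7] is posed. We do not solve that problem, but compare its solution with two explicit functions.

For $0<\lambda<1/2$, write $c=\cos(\pi\lambda/2)$ and $s=\sin(\pi\lambda/2)$, and define, with principal powers,
$$\psi(\zeta)=(1-\zeta)^{\lambda/2}(1-\rho\zeta)^{\lambda/2},\qquad\psi_1(\zeta)=(1-\zeta)(1-\rho\zeta)^{\lambda-1}.$$
On $[0,1]$ we have $\psi_1\le\psi$ and $1-\zeta\le\psi$.

Let $\zeta_0=\rho^{-1/2}$. For $\zeta=\zeta_0e^{\mathrm it}$ with $0<t<\pi$, write $1-\rho\zeta=qe^{-\mathrm i\phi}$, where $q>0$ and $0<\phi<\pi/2$. Let $\xi\in(0,1)$ solve $(1-\xi)(1-\rho\xi)=q^2\xi$, so that $\psi(\xi)\le q^\lambda$. Put
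$$\gamma=\cos\phi,\qquad z=(1/\xi-1)/q,\qquad d=(1-\rho)/q.$$
These definitions give
$$q+d=2\gamma,\qquad q-d=z-1/z.\tag{9}$$
Finally, define a real-linear functional on $\mathbb C$ by
$$\ell_a(Z)=\operatorname{Re}Z-m_a\operatorname{Im}Z,\qquad m_a=\frac{az+\gamma}{\sin\phi},$$
and define $\ell_b$ and $m_b$ in the same way.

**Lemma 5.2.** *Suppose that $a>0>b$ and*
$$a(1-3s^2)\ge4cs.\tag{10}$$
*Then, for $0<t<\pi$,*
$$\rho\,\ell_a(\psi_1(\zeta))\ge(c+as)q^\lambda,\qquad\ell_b(\psi(\zeta))\ge(c+bs)q^\lambda.$$

*Proof.* Put $\alpha_0=\sin((1-\lambda)\phi)/\sin\phi$ and $\alpha_1=\sin(\lambda\phi)/\sin\phi$. We use three estimates:
$$\alpha_0+\gamma\alpha_1=\cos\lambda\phi\ge c,\qquad\frac{s}{1+\gamma}\le\alpha_1\le s,\qquad\alpha_0-s\ge\frac{1-3s^2}{2}.$$
In the second, the lower bound follows from $\sin\lambda\phi\ge2s\phi/\pi$ and $\tan(\phi/2)\le2\phi/\pi$. The upper bound holds because $\alpha_1$ increases with $\phi$. For the third, concavity of the sine gives $\alpha_0\ge1-\lambda$ and $\lambda\le s/\sqrt2$. Hence $\alpha_0-s\ge1-\sqrt3s$, and $\sqrt3s<1$ by (10).

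Since $\rho\psi_1=(1-\rho\zeta)^\lambda-(1-\rho)(1-\rho\zeta)^{\lambda-1}$, a direct computation using (9) gives
$$\rho q^{-\lambda}\ell_a(\psi_1(\zeta))=\alpha_0+q\alpha_1+az(\alpha_1+d\alpha_0).\tag{11}$$
Fix $\phi$ and express $q$ and $d$ in terms of $z$ by (9). Both $q$ and $zd$ are concave in $z$, so (11) is concave in $z$. The conditions $q,d>0$ confine $z$ to the interval with endpoints $z_\pm=\sqrt{1+\gamma^2}\pm\gamma$. It suffices to check these endpoints.

At $z_+$ we have $q=2\gamma$ and $d=0$. Since $z_+\ge1+\gamma$, the expression (11) is at least $c+as$.

At $z_-=1/z_+$ we have $q=0$ and $d=2\gamma$. Since $\gamma+1/(1+\gamma)\ge1+\gamma^2/2\ge\sqrt{1+\gamma^2}$,
$$\alpha_1+2\gamma\alpha_0\ge sz_++\gamma(1-3s^2).$$
Also $\alpha_0\ge c-\gamma s$ and $z_-\ge\sqrt2-1$. By (10), the expression (11) is at least
$$c+as+\gamma s\,[4(\sqrt2-1)c-1].$$
The bracket is positive because $c^2>2/3$. This proves the first inequality.

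For the second, put $\omega=(\pi-t)/2$. Since $(1-\zeta)(1-\rho\zeta)=-q^2\zeta$,
$$\ell_b(\psi(\zeta))=\rho^{-\lambda/4}q^\lambda(\cos\lambda\omega+m_b\sin\lambda\omega).$$
We have $m_b\ge-|b|(z-\gamma)/\sin\phi$. With $\Gamma=\rho^{1/2}+\rho^{-1/2}$, solving for $\xi$ gives
$$\frac{z-\gamma}{\sin\phi}=\frac{\sqrt{(\Gamma-\cos t)^2-1}-\sqrt{\Gamma^2-4}}{\sin t}.$$
The right-hand side decreases in $\Gamma\ge2$, because $u/\sqrt{u^2-1}$ decreases in $u$ and $\Gamma-\cos t\ge\Gamma/2$. Its value at $\Gamma=2$ is $\sqrt{1+2\cot^2\omega}$. The inequality $\sin\omega\tan\omega\ge\omega^2$ gives
$$\omega^2(1+2\cot^2\omega)\le\omega^2+2\cos\omega\le\pi^2/4.$$
Thus $m_b\ge-|b|\pi/(2\omega)$, and
$$\cos\lambda\omega+m_b\sin\lambda\omega\ge\cos\lambda\omega-\frac{\pi|b|}2\int_0^\lambda\cos(\mu\omega)\,d\mu.$$
The derivative of the right-hand side in $\omega$ is at most $(-\lambda+\pi\lambda^2/4)\sin\lambda\omega<0$. Its value at $\omega=\pi/2$ is $c+bs>0$. ∎

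For a finite measure $\sigma$ on $\{1,2,\dots\}$, put $\widehat\sigma(\zeta)=\sum_k\sigma_k(1-\zeta^k)$. Its total mass is $\widehat\sigma(0)$.

**Lemma 5.3.** *Under the assumptions of Lemma 5.2, if $\widehat\sigma\le\psi$ on $[0,1]$, then on $[0,1]$*
$$\widehat{\sigma\Pi_a}\le\frac{\rho\,\psi}{c+as},\qquad\widehat{\sigma\Pi_b}\le\frac{\psi}{c+bs}.$$

*Proof.* Let $g=\widehat{\sigma\Pi_a}$. By (8), $g$ is analytic in $|\zeta|<1/\rho$. Take $\zeta$ on the open upper semicircle of radius $\zeta_0$. Then $Q_a(\xi^{n_1}\zeta^{n_2})$ vanishes for $n_2>0$ and equals $\xi^{n_1}q(az+e^{\mathrm i\phi})$ for $n_2=0$. Since $\ell_a(az+e^{\mathrm i\phi})=0$, the function $\xi^{n_1+1}\ell_a(\zeta^{n_2})$ is $Q_a$-harmonic.

Up to time $\tau$ this function is $O(\rho^{-n_2/2})$. Starting from the axis, the height at any fixed time is at least $j$ with probability at most $\rho^j$. Together with (8), this justifies optional stopping, which gives $\xi^k=\mathbb E_{(k-1,0)}\ell_a(\zeta^J)$. Consequently,
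$$\ell_a(g(\zeta))=\widehat\sigma(\xi)\le q^\lambda.\tag{12}$$

Put $f=\rho\psi_1/(c+as)-g+\eta$, where $\eta>0$ is such that $f(\pm\zeta_0)\ne0$. By (12) and Lemma 5.2, $\ell_a(f)>0$ on the open semicircle, so $f$ avoids $(-\infty,0]$ there. As $f$ is real on the real axis, its number of zeros in the disc is
$$\pi^{-1}[\operatorname{Arg}f(-\zeta_0)-\operatorname{Arg}f(\zeta_0)],$$
where the principal arguments are limits along the semicircle.

Since $m_a>0$, the inequality $\operatorname{Re}f<0$ forces $\operatorname{Im}f<0$. Each limit is therefore $0$ or $-\pi$. So $f$ has at most one zero, and has one only if $f(\zeta_0)<0$. In that case the zero lies in $(1,\zeta_0)$, because $f(1)=\eta$. Hence $f>0$ on $[0,1]$. Letting $\eta\downarrow0$ proves the first claim.

For the second claim, let $g=\widehat{\sigma\Pi_b}$ and $f=\psi/(c+bs)-g+\eta$, with $f(-\zeta_0)\ne0$. We count zeros in the disc slit along $[1,\zeta_0]$. We have $f(1)=\eta$, and $\operatorname{Im}f<0$ on the rest of the upper side of the slit. On the open semicircle, $\ell_b(f)>0$ as before. So $f$ avoids $(-\infty,0]$ on the upper half of the boundary, except possibly at $-\zeta_0$.

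Hence $f$ has at most one zero, and has one only if $f(-\zeta_0)<0$. But $g(0)\le\widehat\sigma(0)\le1$ and $0<c+bs<1$, so $f(0)>0$. The zero, if there is one, lies in $(-\zeta_0,0)$. Thus $f>0$ on $[0,1]$, and we let $\eta\downarrow0$. ∎

For $ab<0$ and every real $\lambda$, we have the identity
$$(c+as)(c+bs)-\beta=(1-\beta)c^2+(a+b)cs-2\beta s^2.\tag{13}$$
This quadratic form is negative definite precisely when (1) fails.

**Theorem 5.4.** *Suppose that (1) holds. For every $\rho<1$ and every linear $F$, the coupled processors have an inductive bound of range one. It solves (2) and (3) with the flows (6), and is $C^{(L)}$-linear for some $L$.*

*Proof.* If $a,b>0$, then a multiple of the pair $U=b(n_1+1+an_2)$, $V=a(n_2+1+bn_1)$ solves (7). If $\beta<1$, Lemma 5.1 applies because $\Pi_a$ and $\Pi_b$ are substochastic. In the remaining case we may assume by symmetry that $a>0>b$ and $\beta\ge1$. Then $a>1$ and $a+b>0$.

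We choose $\lambda$ so that (10) holds and (13) is non-negative. If $\beta=1$, any small $\lambda>0$ will do. If $\beta>1$, take $(s/c)^2=(\beta-1)/(2\beta)$. Condition (1) then says that $a+b\ge4\beta s/c$. The expression (13) equals $cs\,(a+b-4\beta s/c)\ge0$, and $a(1-3s^2)=ac^2/\beta\ge4cs$.

By (8), every row $\sigma$ of $\Pi_b$ satisfies $\widehat\sigma(\zeta)\le K(1-\zeta)\le K\psi(\zeta)$ on $[0,1]$, with the same $K$. Apply Lemma 5.3 repeatedly and evaluate at zero. This gives
$$\|\Pi_b(\Pi_a\Pi_b)^m\|\le K(\rho/\beta)^m.$$
The result follows from Lemma 5.1. ∎

## 6 Coupled processors: non-existence of inductive bounds

Let $r=1$ and suppose that (1) fails. By symmetry, assume that $a>0>b$, so that $\beta>1$ and $a>1$. We construct an expanding weight for $\rho=1$ and then perturb $\rho$. Until Theorem 6.4, $P$ and $T$ refer to $\rho=1$.

### 6.1 Norms at the boundary

**Lemma 6.1.** *There are strict norms $N_1,N_2$ with $N_1(e_1)=N_2(e_2)=1$, and with $N_1(e_2)$ and $N_2(e_1)$ arbitrarily close to $a$ and $|b|$, that have the following property. On edges from the horizontal axis to the interior, $TN_1\ge(1+\kappa)N_1$. On edges from the vertical axis to the interior, $TN_2\ge(1+\kappa)N_2$.*

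*Proof.* For small $\varepsilon>0$, prescribe the following values.

| | $e_1$ | $e_2$ | $e_1+e_2$ | $e_1-e_2$ |
|---|---|---|---|---|
| $N_1$ | $1$ | $a-\varepsilon$ | $a+1-\varepsilon-\frac{\varepsilon}{3a}$ | $a-1-\varepsilon+\frac{2\varepsilon}{3a}$ |
| $N_2$ | $-b-\varepsilon^2$ | $1$ | $1+b+\varepsilon$ | $1-b-2\varepsilon^2$ |

In both rows, $N(e_1\pm e_2)<N(e_1)+N(e_2)$ and $2N(e_i)<N(e_1+e_2)+N(e_1-e_2)$. So the eight points $v/N(v)$ are the vertices of a convex octagon, which is the unit ball of a strict norm. A linear function that agrees with $N$ on two adjacent vertices is $N$-Lipschitz.

Let $x$ be on the horizontal axis and let $y$ be interior. A linear function $\ell=(\ell_1,\ell_2)$ has $Q\ell(y)-Q\ell(x)=a\ell_1-\ell_2$.

- The function $(1-\frac\varepsilon{3a},a-\varepsilon)$ agrees with $N_1$ on $e_2$ and $e_1+e_2$, and gives $2\varepsilon/3>0$.
- The function $(1-\frac{2\varepsilon}{3a},a-\varepsilon)$ agrees with $N_1$ on $e_2$ and $e_2-e_1$, and gives $\varepsilon/3>0$.

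This covers the three possible values of $y-x$.

Now let $x=(0,j)$ be on the vertical axis, so that $Q\ell(y)-Q\ell(x)=b\ell_2-\ell_1$. The function $(-b-\varepsilon^2,-1+\varepsilon^2)$ agrees with $N_2$ on $e_1$ and $e_1-e_2$, and gives $(1+b)\varepsilon^2>0$.

For $y=x+e_1+e_2$, use $f(n)=\max\{n_2+bn_1,\ (1+b)n_2-bj\}$. It is Lipschitz for the weight $|v_2+bv_1|$, which is the limit of $N_2$ on the steps as $\varepsilon\downarrow0$. Also $f(y)-f(x)=1+b$ and $Qf(y)-Qf(x)=b^2$. Hence $TN_2(x,y)\ge1+b+b^2/\Lambda-O(\varepsilon)$, which exceeds $N_2(x,y)$ for small $\varepsilon$. ∎

Put $a'=N_1(e_2)$ and $b'=N_2(e_1)$. Since (13) is negative definite, we can fix these norms so that
$$(c+as)(c+bs)<a'b'\qquad\text{for all real }\lambda.\tag{14}$$

### 6.2 Interpolating between the boundary norms

We work on the closed quadrant without the origin, with polar angle $\theta$. Consider smooth functions $p_1,p_2\ge0$ with $\Phi:=p_1+p_2>0$, such that $p_2=0$ on the horizontal axis and $p_1=0$ on the vertical axis. Put $\Phi_v=p_1N_1(v)+p_2N_2(v)$. Call the pair *admissible* if
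$$\Delta\Phi_v>0\ \text{ for all steps }v,\qquad(\partial_2-a\partial_1)\Phi_{e_1}>0\ \text{ at }\theta=0,\qquad(\partial_1-b\partial_2)\Phi_{e_2}>0\ \text{ at }\theta=\tfrac\pi2.\tag{15}$$

**Lemma 6.2.** *Let $\delta(z)=\min(|z|,1)$. There is an admissible pair such that $\Phi\le K\delta^{12}$ and the derivatives of $p_1,p_2$ of order $k\le3$ are bounded by $K\Phi/\delta^k$. The three expressions in (15) are at least $\kappa\Phi/\delta^2$, $\kappa\Phi/\delta$ and $\kappa\Phi/\delta$, respectively.*

*Proof.* We first find an admissible homogeneous pair of every real degree $\lambda$, using functions of the type introduced in [15]. Take
$$p_1=c_1|z|^\lambda\sigma(\tfrac\pi2-\theta),\qquad p_2=c_2|z|^\lambda\sigma(\theta),\qquad c_1,c_2>0.$$

For $|\lambda|<2$, let $\sigma(\theta)=\sin(\lambda\theta)/s$, interpreted as $2\theta/\pi$ when $\lambda=0$. Both functions are harmonic, and the two boundary inequalities become
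$$b'c_2>(c+as)c_1,\qquad a'c_1>(c+bs)c_2.$$
By (14), these have a positive solution.

For $|\lambda|\ge2$, take $c_1=c_2=1$ and $\sigma(\theta)=\sin(\mu\theta)/\sin(\mu\pi/2)$ with $1<\mu<2$. Both functions are subharmonic. As $\mu\uparrow2$ we have $\sigma'(0)\to\infty$ and $\sigma'(\pi/2)<0$, so the boundary inequalities hold for $\mu$ close to $2$. In both cases, adding a small positive multiple of $\theta^2$ to $\sigma$ makes the Laplacians strictly positive and preserves the boundary inequalities.

Next we choose the behavior at infinity. Fix $\vartheta\in(|b|,1)$ and put $H(z)=(z_1^2-2\vartheta z_1z_2+z_2^2)^{1/2}$. On the respective axes,
$$(\partial_2-a\partial_1)H=-\vartheta-a<0,\qquad(\partial_1-b\partial_2)H=-\vartheta-b<0.\tag{16}$$
Consider
$$(p_1,p_2)=H^{-\nu}e^{-\varepsilon H}(\cos\theta,\sin\theta),\tag{17}$$
and put $A=\nu/H+\varepsilon$. Then $\Delta\Phi_v/\Phi_v=A^2|\nabla H|^2+O(A/|z|)$. By (16), the two boundary expressions are at least $(\kappa A-K/|z|)\Phi$. These constants do not depend on $\nu\ge1$ or $\varepsilon\ge0$. Fix $\nu$ large. Then (17) is admissible for every $\varepsilon\ge0$, with lower bounds $\kappa A^2\Phi$ and $\kappa A\Phi$ in (15).

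It remains to join the degrees $12$ and $-\nu$. For a fixed degree, the admissible angular profiles form a convex set, and each remains admissible for nearby degrees. A partition of unity therefore gives admissible profiles $\varphi_i(\theta;\lambda)$ that are smooth in $\lambda\in[-\nu,12]$. We arrange that the profile at $\lambda=-\nu$ is that of (17) with $\varepsilon=0$.

Let $\lambda(t)$ decrease smoothly from $12$ for $t\le0$ to $-\nu$ for $t\ge1$, and set
$$p_i(z)=\exp\Big(\int_0^{\log|z|}\lambda(\eta t)\,dt\Big)\,\varphi_i\big(\theta;\lambda(\eta\log|z|)\big).$$
In the coordinates $(\log|z|,\theta)$, after multiplication by $|z|^2$ or $|z|$, the operators in (15) have constant coefficients. The variation of $\lambda$ thus contributes errors of relative size $O(\eta)$. Fix $\eta$ small enough that the pair is admissible.

Finally, multiply by $e^{-\varepsilon H}$. For small $\varepsilon>0$, this preserves the inequalities on $|z|\le e^{1/\eta}$. Beyond that radius the pair is a multiple of (17). All the stated estimates follow from the explicit forms near zero and infinity, and from compactness in between. ∎

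### 6.3 The corner

**Lemma 6.3.** *For $\rho=1$ there is a positive expanding weight for which the ratios of the weights of adjacent edges are bounded.*

*Proof.* Let $L$ be large. No constant in this proof depends on $L$. Define
$$w_0(x,y)=\Phi_{y-x}\big((x+y)/(2L)\big),\qquad L_x=\min(\|x\|,L).$$
The convex combinations of $N_1$ and $N_2$ form a compact family of strict norms. By Lemma 6.2, Lemma 3.3 applies at $x$ as soon as $L_x$ exceeds a fixed constant. If $x$ is on an axis, the local norm is a multiple of $N_1$ or $N_2$.

For an edge from an axis to the interior, Lemmas 3.3 and 6.1 give $Tw_0\ge(1+\kappa)w_0$. For an edge within a component, use the second part of Lemma 3.3 and expand $\Phi_{y-x}$ around the rescaled midpoint. The leading term is the relevant expression in (15). Thus $Tw_0/w_0-1$ is at least $\kappa L_x^{-2}-KL_x^{-3}$ in the interior, and at least $\kappa L_x^{-1}-KL_x^{-2}$ on an axis. Hence there is a finite set of edges $E$, independent of $L$, such that
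$$Tw_0\ge(1+\kappa L^{-2})w_0\quad\text{outside }E.\tag{18}$$
On any fixed finite set of edges, $w_0=O(L^{-12})$. We repair the inequality on $E$ by adding two finitely supported weights.

*First correction.* Let
$$h(n)=bn_1^2+2ab\,n_1n_2+an_2^2+h_1n_1+h_2n_2,$$
where $h_2-ah_1=a(1-b)$ and $h_1-bh_2=b(1-a)$. These equations are solvable because $ab\ne1$, and they imply $h_1+h_2=a+b$. Substitution on the four components gives $Qh=2(a+b)$ everywhere.

Let $\tau$ be the exit time of the walk $X$ from $\Omega_L=\{\|n\|\le L\}$. The process $n_1+an_2$ is a non-negative submartingale, and its increments have conditional second moment at least $1/\Lambda$. Optional stopping for its square gives $\mathbb E_n\tau\le KL^2$. Put $\varepsilon=L^{-5}$, let $g=0$ outside $\Omega_L$, and on $\Omega_L$ let
$$g(n)=h(n)-\varepsilon\,\mathbb E_n\sum_{t<\tau}(1+\varepsilon)^{-t-1}h(X_t).$$
Then $g=h+O(1/L)$ on $\Omega_L$, and $Pg-(1+\varepsilon)g$ is constant on $\Omega_{L-1}$. By (4), the weight $w_1=|\nabla g|$ satisfies
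$$Tw_1\ge(1+L^{-5})w_1\quad\text{on edges in }\Omega_{L-1}.\tag{19}$$
The other edges in its support are at distance $L+O(1)$ from the origin, and there $w_1\le KL^2$.

*Second correction.* This deals with edges on which $\nabla h$ vanishes. For $e=\{x,y\}\in E$, labeled so that $y_1\ge x_1$, put $z_e=y+ke_1$. Here $k$ is large and independent of $L$. The walk moves only in the unit directions, so $P^k(y,z_e)>0=P^k(x,z_e)$. Also, for every step $v$,
$$h(z_e+v)-h(z_e)=2b(v_1+av_2)k+O(1)\ne0,$$
because $a>1$. Put
$$w_2=\sum_{e\in E}\sum_{j<k}|\nabla P^j\mathbf 1_{z_e}|.$$
By (4),
$$Tw_2-w_2\ge\sum_{e\in E}\big(|\nabla P^k\mathbf 1_{z_e}|-|\nabla\mathbf 1_{z_e}|\big).\tag{20}$$

*Combining the weights.* Take $w=w_0+L^{-5}w_1+L^{-11}w_2$. We bound $Tw-w$ from below using superadditivity and (18)–(20).

- On edges incident to some $z_e$, it is at least $\kappa L^{-10}-KL^{-11}$.
- On the remaining edges of $E$, it is at least $\kappa L^{-11}-KL^{-12}$.
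- On edges at distance $L+O(1)$ from the origin, $w_0\ge\kappa$, so it is at least $\kappa L^{-2}-KL^{-3}$.
- On all other edges, it is at least $\kappa L^{-2}w_0$.

Fix $L$ large. Then $Tw>w$ everywhere, and $w=w_0$ outside a finite set. So $w$ is expanding. The bound on the ratios follows from the derivative estimates in Lemma 6.2. ∎

**Theorem 6.4.** *Suppose that (1) fails. There is $\rho_0<1$ with the following property. For every $\rho\in(\rho_0,1)$ and every $F(n)=f_1n_1+f_2n_2$ with $f_1,f_2>0$ and $f_1\ne f_2$, the coupled processors have no inductive bound of range one.*

*Proof.* Take $w$ from Lemma 6.3. For a $w$-Lipschitz $f$, changing the load from $1$ to $\rho$ changes $Pf(y)-Pf(x)$ by at most $K(1-\rho)w(x,y)$, since adjacent edges have comparable weights. So $w$ remains expanding for $\rho$ close to one. Moreover, $|\nabla F|\ge\min(f_1,f_2,|f_1-f_2|)>0$. The result follows from Lemma 3.2. ∎

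The bias terms in Theorem 6.4 are nevertheless bounded uniformly in $t$. For $\rho<1$, the inequalities (16) and $(\partial_1+\partial_2)H>0$ show that the drift of $H^2$ is at most $-\kappa|n|$ outside a finite set. The argument of [2, Section 4.3] then gives quadratic bounds.

**Example 6.5.** For $ab<0$, condition (1) reads $(1-8b^2)a^2-6ab+b^2\ge0$. It follows that (1) holds whenever neither processor slows down by more than the fraction $1/\sqrt8$, however much the other speeds up. If the second processor works at half speed when the first queue is empty, then (1) holds exactly for $a\le(3+\sqrt{10})/2\approx3.08$. Take $F(n)=n_1+2n_2$ and $b=-1/2$. For $a=3$, component-wise linear bounds can be proved by induction at every load. For $a=4$ and sufficiently heavy load, no bound can be proved by a nearest-neighbor induction.

## 7 Conclusions

The existence of bounds on the bias terms does not imply that they can be proved by a nearest-neighbor induction. Under negative drift, larger classes of functions cannot remove this gap, while comparing more distant states does. For the coupled processors of Definition 2.1, and linear rewards with distinct positive coefficients, condition (1) determines exactly when the induction is available at all loads.

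Several matters remain open. Our negative results use rewards that separate the endpoints of every edge, so they do not cover $F(n)=n_1$. We have not estimated $\rho_0$, and we do not know whether the threshold moves when the range exceeds one. Theorem 4.2 gives an induction but does not reduce it to a finite linear program. Finally, we do not claim that the infeasibility observed in [2] for the three-node tandem system is caused by the obstruction found here.
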